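\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Loss}{\mathscr{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\St}{\mathsf{D}}
\DeclareMathOperator{\dv}{div}

\title{Global Convergence of Residual Flows\\ in the Large-depth Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling the branches of a ResNet of depth $L$ by $L^{-\beta}$, with
$\beta\geqslant 1/2$, makes it stable at initialization. Whether gradient
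descent then solves the learning problem is a separate question. We answer it
for ResNets used as normalizing flows. The blocks are pre-normalized and have
any fixed width, possibly one neuron. The initialization is i.i.d.,
$1/2\leqslant\beta<1$, and all weights are trained jointly by stochastic
gradient descent on the Kullback--Leibler divergence to a target. For large
depth and small step size, we prove that the output distribution is close to
the target at all times outside a set of bounded logarithmic length, and that
a weighted average of the output distributions converges in total variation.
The target need not be log-concave and the initial loss need not be small. No
penalty, projection, or injected noise is used, and the weights are not
assumed to converge or to stay bounded. In maximum likelihood training, the
flow learns the log-density of the data up to a constant, in a weak sense, and
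drops no mode. The proof rests on a lower bound on the gradient that
deteriorates only like the inverse of the distance to initialization. The
rates are logarithmic, and we do not prove that the loss of individual
iterates tends to zero.
\end{abstract}

\section{Introduction}

This section presents the problem, summarizes the results, and compares them
with the literature.

\subsection{Deep Residual Flows}

A residual network (ResNet) transforms its input through $L$ steps
\begin{equation}\label{eq:resnet}
h_k=h_{k-1}+\alpha_L f(h_{k-1},\theta_k),\qquad 1\leqslant k\leqslant L.
\end{equation}
\citet{marion2025} determined how the factor $\alpha_L=L^{-\beta}$ governs
this recursion when the width is fixed and the weights are i.i.d. The network
explodes if $\beta<1/2$, behaves like a diffusion if $\beta=1/2$, and
approaches the identity if $\beta>1/2$. Their motivation was to make training
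possible at any depth. Their theorems concern the initialization, while their
experiments suggest more: with a tuned learning rate, networks train well at
the critical scaling and also in the identity region.

A proof that stable networks are trainable faces a basic obstacle. A narrow
network that learns a nonlinear map does not stay close to its linearization,
and nothing in gradient descent keeps its weights bounded. At distance $r$
from the initialization, the Jacobian of the network may be as large as
$e^{Cr}$ or as small as $e^{-Cr}$. Estimates that pass through this Jacobian
cannot exclude that the weights drift to infinity while learning stalls.

We overcome this obstacle for normalizing flows. A flow is an invertible
network $T:\R^d\to\R^d$ trained to carry a distribution $\nu$ onto a
distribution $\pi$, by minimizing $\KL(T_\#\nu\,|\,\pi)$. In variational
inference, $\nu$ is Gaussian and $\pi$ is a posterior \citep{rezende2015}. In
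maximum likelihood estimation, $\nu$ is the law of the data and $\pi$ is
Gaussian \citep{chen2018,behrmann2019}. The regime of fixed width and large
depth is the natural one here, since invertibility forces the hidden states to
have the dimension of the data.

\subsection{Our Contributions}

\textit{Stability during training.}
In Section~\ref{sec:stability}, we show that, on a single event of high
probability, the network is controlled at every distance $r$ from its
initialization, with constants independent of the depth. The central estimate
is
\begin{equation}\label{eq:intro}
\|\nabla\Loss\|^2\geqslant \frac{c\,\St(T_\#\nu)^5}{1+r^2},
\end{equation}
where $\Loss$ is the loss and $\St$ is a discrepancy that vanishes only at
$\pi$. The Jacobian of the full network does not appear in it.

\medskip\noindent\textit{Global convergence.}
In Section~\ref{sec:global}, we deduce that stochastic gradient descent (SGD)
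drives $T_\#\nu$ to $\pi$ for every $\beta\in[1/2,1)$. The convergence holds
against every bounded measurable function, outside a set of times of bounded
logarithmic length (Theorem~\ref{thm:main} and Corollary~\ref{cor:weak}). It
holds in total variation after averaging (Theorem~\ref{thm:tv}). The number of
steps needed for a given accuracy does not depend on the depth. Admissible
targets include all finite Gaussian mixtures, however far apart their modes
are. For maximum likelihood, Theorem~\ref{thm:ml} shows that the learned
log-density is weakly correct up to a constant. This rules out mode dropping
and yields a consistent density estimator.

To our knowledge, these are the first global convergence guarantees for deep
normalizing flows trained end to end by unmodified gradient descent, outside
a linearized regime.

\subsection{Related Work}

The analysis of \citet{marion2025} has been extended to correlated weights by
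\citet{benning2026}. Large-depth limits of the training dynamics are studied
by \citet{yang2024}, \citet{bordelon2024}, \citet{chizat2025},
\citet{chaintron2026}, and \citet{zhang2026}. These works describe a bounded
training horizon and do not say where training leads. We use an insight of
\citet{chizat2025}: many consecutive layers with independent weights act like
one wide layer.

Convergence theorems for nonlinear ResNets are mostly of four kinds. Some take
the layers so wide that the weights barely move
\citep{allenzhu2019,marion2024}. Others show that a limit of the weights is
optimal, provided that it exists \citep{lu2020,ding2022}. Others require a
small initial loss \citep{barboni2024}. Finally, a penalty gives convergence
to a critical point \citep{isobe2023} or local convergence to a minimizer
\citep{daudin2025}. The work closest to ours in method is that of
\citet{gassiat2024}, who steer a finite-dimensional control system by gradient
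flow. They observe that a \L{}ojasiewicz inequality with a constant of order
$1/(1+r)$ suffices for global convergence, and they obtain convergence for
elliptic and step-two nilpotent systems. Inequality~\eqref{eq:intro} is
modeled on their criterion. In our problem the state is a probability
distribution, each layer has finitely many parameters, and no uniform
ellipticity is available.

For flows, \citet{shah2022} analyze overparameterized models with one hidden
layer. Guarantees for deep flows concern blocks that are added and optimized
one at a time \citep{yao2023,cheng2024,draxler2024}. Stein variational
gradient descent \citep{liu2016} is also of this type, since each iteration
appends a layer that is never modified again. Its convergence theory is stated
in a Stein discrepancy or in the weak topology
\citep{gorham2017,lu2019,korba2020}. We take from this literature the formula
for the derivative of the loss and the use of a Stein discrepancy. The new
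difficulty is that no fresh layer is ever supplied: all layers move at once
and may deform one another.

\section{Stability During Training}\label{sec:stability}

We first specify the network and the algorithm, and then bound the hidden
states and the gradients away from the initialization. All proofs are in
Appendix~\ref{app:proofs}.

\subsection{Model and Assumptions}

\textit{Model.}
Fix $d,m\geqslant1$ and $\beta\in[1/2,1)$, and let $\alpha_L=L^{-\beta}$. The
network $T:\R^d\to\R^d$ is given by
\begin{equation}\label{eq:model}
h_0=x,\qquad h_k=h_{k-1}+\alpha_LV_k\,g\big(N(h_{k-1}),w_k\big),\qquad
T(x)=h_L .
\end{equation}
Here $g:\R^d\times\R^p\to\R^m$ describes the block, $N$ is a fixed
normalization, and $\theta_k=(V_k,w_k)\in\R^{d\times m}\times\R^p$ is trained.
We write $T_k$ for the map $h_{k-1}\mapsto h_k$, and
$T_{ij}=T_j\circ\dots\circ T_{i+1}$, with $T_{ii}=\id$. Euclidean norms are
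denoted by $|\cdot|$, and $\|f\|_j=\max_{0\leqslant i\leqslant j}\sup_x
\|D^if(x)\|$, where derivatives carry the operator norm. Distributions are
identified with their densities.

\medskip\noindent\textit{Training.}
Let $\nu$ and $\pi=e^{-U}$ be probability densities on $\R^d$, and set
\[
\ell(\theta,x)=U(T(x))-\log|\det DT(x)|,\qquad
\Loss(\theta)=\int\big(\ell(\theta,x)+\log\nu(x)\big)\,d\nu(x).
\]
When $T$ is a diffeomorphism,
\[
\Loss(\theta)=\KL(\rho\,|\,\pi)=\KL(\nu\,|\,q),\qquad\text{where }
\rho=T_\#\nu,\quad q=(T^{-1})_\#\pi .
\]
The algorithm draws independent samples $x_n\sim\nu$ and iterates
\begin{equation}\label{eq:sgd}
\theta^{n+1}=\theta^n-\frac{\eta}{L\alpha_L^2}\,
\partial_\theta\ell(\theta^n,x_n).
\end{equation}
It does not need the normalizing constant of $\pi$. For $\beta=1/2$, the
learning rate is simply $\eta$. We denote by $\rho_n$ and $q_n$ the two
distributions at step $n$, and call $n\eta$ the training time. All the results
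hold, with the same proofs, for mini-batches and for exact gradients.

It is convenient to use the coordinates
\[
u_k=L\alpha_L(\theta_k-\theta_k^0),\qquad
\|u\|^2=\frac1L\sum_{k=1}^L|u_k|^2,\qquad \|u\|_\infty=\max_k|u_k|.
\]
Gradients of $\ell$ and $\Loss$ are taken with respect to $u$ for the norm
$\|\cdot\|$, that is, $(\nabla\ell)_k=L\,\partial\ell/\partial u_k$. Then
\eqref{eq:sgd} reads $u^{n+1}=u^n-\eta\nabla\ell(u^n,x_n)$, with $u^0=0$. We
work in the convex sets
\[
\mathcal U_R=\{u:\ \|u\|\leqslant R,\ \|u\|_\infty\leqslant L\alpha_L\},
\qquad R\geqslant1 .
\]
The algorithm is not constrained to these sets. We will prove that it remains
in them.

\medskip\noindent\textit{Assumptions.}
The first three conditions concern the network, and the fourth the two
distributions.
\begin{itemize}
\item[$(A_1)$] The function $g$ is $C^\infty$. The map $N$ is a $C^\infty$
diffeomorphism from $\R^d$ onto an open subset of a closed ball $\B$, and each
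of its derivatives is bounded.
\item[$(A_2)$] The initial weights $\theta_k^0$ are independent copies of a
bounded pair $(V,w)$ whose law does not depend on $L$. The matrix $V$ is
centered and independent of $w$.
\item[$(A_3)$] Let $g_1$ be the first coordinate of $g$. As $w$ ranges over
the support of its law, the functions $g_1(\cdot,w)$ span a dense subspace of
$C^1(\B)$.
\item[$(A_4)$] The potential $U$ is $C^2$, its Hessian has at most polynomial
growth, and $\int e^{\lambda|\nabla U|}d\pi<\infty$ for some $\lambda>0$. The
density $\nu$ has moments of all orders, and $\int|\log\nu|\,d\nu<\infty$.
\end{itemize}

The usual root mean square normalization
$N(h)=h/\sqrt{\epsilon+|h|^2/d}$, with $\epsilon>0$, satisfies $(A_1)$.
Assumption $(A_2)$ covers uniform and truncated Gaussian initializations.
Assumption $(A_4)$ only restricts smoothness and tails. It holds for Gaussian
$\nu$ when $\pi$ is a finite mixture of nondegenerate Gaussians or a Student
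distribution, or when $U$ is a polynomial with positive definite leading part.
Assumption $(A_3)$ is a condition on the law of one neuron, so it places no
demand on the width.

\begin{proposition}\label{prop:examples}
Let $g(z,(W,b))=\sigma(Wz+b)$, where $\sigma$ is $C^\infty$ and is not a
polynomial on any interval. If the support of the first row of $(W,b)$
contains a neighborhood of the origin, then $(A_3)$ holds.
\end{proposition}

Thus one may take tanh, softplus, GELU, or SiLU activations, and $m=1$.

From now on, $(A_1)$--$(A_4)$ are in force and a failure probability
$\delta\in(0,1)$ is fixed. The letters $c$ and $C$ denote positive constants
that may change from line to line. They may depend on $\delta$, $\beta$, $g$,
$N$, $\nu$, $\pi$, and the law of $(V,w)$. They never depend on $L$, $\eta$,
$R$, or the training horizon.

\subsection{Bounds on the Hidden States}

The initialization is used only through one event $\Omega$, of probability at
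least $1-\delta/2$, which is defined in Lemma~\ref{lem:event}. On this event,
the bounds below hold simultaneously for all perturbations $u$. They therefore
apply to the trained weights, whatever their dependence on the initial ones.

\begin{proposition}\label{prop:window}
There are $c,C$ such that the following holds on $\Omega$. Let
$\|u\|_\infty\leqslant L\alpha_L$, $0\leqslant i<j\leqslant L$,
$\tau=(j-i)/L$, and
\[
a=\tau^{2/5}+\frac1L\sum_{i<k\leqslant j}|u_k| .
\]
If $a\leqslant c$, then $\|T_{ij}-\id\|_3\leqslant Ca\leqslant1/2$.
\end{proposition}

By the Cauchy--Schwarz inequality,
$a\leqslant\tau^{2/5}+\|u\|\sqrt\tau$. Hence, at distance $r$ from the
initialization, every run of $cL/(1+r^2)$ consecutive layers is still close to
the identity. This is where $\beta\geqslant1/2$ is needed. The bound relies on
cancellations between layers, since the sum of the sizes of the branches in
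such a run diverges with $L$.

\subsection{Bounds on the Gradients}

Cutting the network into short runs gives upper bounds.

\begin{proposition}\label{prop:upper}
There is $C$ such that the following holds on $\Omega$, for $R\geqslant1$,
$L\geqslant CR^2$, and $K=e^{CR}$. For every $u\in\mathcal U_R$, the map $T$
is a diffeomorphism, and
\[
\|T-\id\|_3\leqslant K,\qquad \det DT\geqslant\frac1K,\qquad
0\leqslant\Loss(u)\leqslant K,\qquad
\int\|\nabla\ell(u,x)\|_\infty^2\,d\nu(x)\leqslant K .
\]
Moreover, $\nabla\Loss$ is $K$-Lipschitz on $\mathcal U_R$ for the norm
$\|\cdot\|$.
\end{proposition}

These exponential constants determine how small the step size and how large
the depth must be. The lower bound has to be free of them. For a distribution
$\rho$ with $\KL(\rho\,|\,\pi)<\infty$ and for $\varphi\in C^1(\B)$, let
\begin{equation}\label{eq:stein}
\Lambda_\rho\varphi=\int\big((\varphi\circ N)\nabla U
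-\nabla(\varphi\circ N)\big)\,d\rho\in\R^d,\qquad
\St(\rho)^2=\Esp_w\big|\Lambda_\rho\, g_1(\cdot,w)\big|^2 .
\end{equation}
Thus $\St$ is the Stein discrepancy associated with a neuron at
initialization. It does not depend on $L$ or on the trained weights. On
sublevel sets of $\KL(\cdot\,|\,\pi)$, it controls convergence to $\pi$
(Lemma~\ref{lem:stein}).

\begin{proposition}\label{prop:lower}
For every $E>0$, there are $c,C$ such that the following holds on $\Omega$.
Let $R\geqslant1$, $\varepsilon\in(0,1]$, and
$L\geqslant(CR/\varepsilon)^C$. If $u\in\mathcal U_R$ satisfies
$\Loss(u)\leqslant E$ and $\St(\rho)\geqslant\varepsilon$, then
\[
\|\nabla\Loss(u)\|^2\geqslant\frac{c\,\St(\rho)^5}{1+\|u\|^2}.
\]
\end{proposition}

The proof looks only at the last $\tau L$ layers, with $\tau$ of order
$\St(\rho)^3/(1+\|u\|^2)$. By Proposition~\ref{prop:window}, they act almost
directly on the output. The gradient with respect to $V_k$ therefore measures
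the defect in Stein's identity for the neuron of layer $k$. Since $\beta<1$,
these neurons are still close to their independent initial values, and
together they estimate $\St(\rho)$. The earlier layers may distort space
enormously, but they enter the computation only through $\rho$. All that we
need to know about $\rho$ is supplied by the bound on the loss.

\section{Global Convergence}\label{sec:global}

We now follow the iterates up to a training time $S$. Time is measured on a
logarithmic scale: step $n$ has weight
\[
\omega_n=\frac{\eta}{1+n\eta},
\]
and the \emph{logarithmic length} of a set of steps is the sum of their
weights. The logarithmic length of $\{n:n\eta<S\}$ is at least $\log(1+S)$.

\subsection{Convergence of the Output Distribution}

\begin{theorem}\label{thm:main}
Assume $(A_1)$--$(A_4)$, and let $\beta\in[1/2,1)$ and $\delta\in(0,1)$. There
is a constant $C$ such that, for every $S\geqslant1$ and every $L,\eta$ with
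\begin{equation}\label{eq:size}
\min(L,1/\eta)\geqslant e^{C\sqrt S},
\end{equation}
the following holds with probability at least $1-\delta$. At every step with
$n\eta<S$, the network is a diffeomorphism, $\Loss(u^n)\leqslant C$, and
$u^n\in\mathcal U_{C\sqrt{1+n\eta}}$. Moreover,
\begin{equation}\label{eq:main}
\sum_{n\eta<S}\omega_n\,\St(\rho_n)^5\leqslant C .
\end{equation}
\end{theorem}

The right-hand side of~\eqref{eq:main} does not depend on $S$, whereas the
total weight diverges. The reason is a comparison of two growth rates. The
loss can decrease only by a bounded amount, so the distance traveled by time
$s$ is $O(\sqrt s)$. By Proposition~\ref{prop:lower}, the loss then decreases
at a rate of order at least $1/(1+s)$ whenever $\rho$ is far from $\pi$. This
rate is not integrable. The argument would fail if the power of $\|u\|$ in
Proposition~\ref{prop:lower} were any larger than two.

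Let $d_{\mathrm{BL}}$ denote the bounded Lipschitz distance, which metrizes
weak convergence.

\begin{corollary}\label{cor:weak}
Let $f$ be a bounded measurable function.
\begin{itemize}
\item[$(i)$] For every $\varepsilon>0$, on the event of
Theorem~\ref{thm:main}, the steps with $n\eta<S$ at which
\[
d_{\mathrm{BL}}(\rho_n,\pi)+\Big|\int f\,d\rho_n-\int f\,d\pi\Big|>\varepsilon
\]
have logarithmic length at most a constant that does not depend on $S$, $L$,
or $\eta$.
\item[$(ii)$] Take $S=\log\min(L,1/\eta)$, and draw $\hat n$ from
$\{n:n\eta<S\}$, independently of the run, with probabilities proportional to
$\omega_n$. As $L\to\infty$ and $\eta\to0$, at arbitrary relative speeds,
\[
d_{\mathrm{BL}}(\rho_{\hat n},\pi)\to0\qquad\text{and}\qquad
\int f\,d\rho_{\hat n}\to\int f\,d\pi\qquad\text{in probability.}
\]
\end{itemize}
\end{corollary}

Taking for $f$ the indicator of a mode shows that the flow finds this mode and
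gives it the correct mass. Mode collapse in variational inference is therefore
transient in the large-depth regime, although it may last very long.

\subsection{Convergence in Total Variation}

Corollary~\ref{cor:weak} allows the density $\rho_n$ to oscillate at small
scales. Averaging over training removes these oscillations. For $s<s'$, set
\[
\bar\rho_{s,s'}=\frac{\sum_{s\leqslant n\eta<s'}\omega_n\rho_n}
{\sum_{s\leqslant n\eta<s'}\omega_n}.
\]

\begin{theorem}\label{thm:tv}
For every $\varepsilon,\delta\in(0,1)$, there are deterministic times
$0=s_0<s_1<\dots<s_J$ such that, for all sufficiently large values of
$\min(L,1/\eta)$, with probability at least $1-\delta$,
\[
\Big\|\frac1J\sum_{j=1}^J\bar\rho_{s_{j-1},s_j}-\pi\Big\|_{L^1}
\leqslant\varepsilon .
\]
\end{theorem}

The averaged model is an ensemble of checkpoints from a single run. One
samples from it by drawing a checkpoint and applying it to a draw from $\nu$.
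The proof adapts the argument behind the weak Banach--Saks property of $L^1$
\citep{szlenk1965}: oscillations present at widely separated times cannot
reinforce one another.

\subsection{Maximum Likelihood}

When $\nu$ is the law of the data, the results above say that the latent codes
$T(x)$ acquire the prescribed distribution $\pi$. One also wants information
on the model density $q_n$. We obtain it by applying the same argument to the
\emph{first} layers of the network, under one more condition.
\begin{itemize}
\item[$(A_5)$] The density $\nu$ is positive and $C^1$, and $\nabla\log\nu$ is
bounded.
\end{itemize}
We say that a property holds \emph{at most steps} if the steps with $n\eta<S$
at which it fails have logarithmic length bounded by a constant independent of
$S$, $L$, and $\eta$. This constant may depend on the test function and on the
tolerance. Let $\phi_b$ be a smooth, compactly supported mollifier of
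bandwidth $b$.

\begin{theorem}\label{thm:ml}
Assume $(A_1)$--$(A_5)$. There are $c,C$ such that, under~\eqref{eq:size}, the
following holds with probability at least $1-\delta$.
\begin{itemize}
\item[$(i)$] For every $\varepsilon>0$ and $f\in C^1_c(\R^d)$ with
$\int f\,dx=0$, one has
$|\int f\,(\log q_n-\log\nu)\,dx|\leqslant\varepsilon$ at most steps.
\item[$(ii)$] For every nonnegative $f\in C_c^1(\R^d)$, one has
$\int f\,dq_n\geqslant c\int f\,d\nu$ at most steps.
\item[$(iii)$] For every $\varepsilon>0$, there is a deterministic $b>0$,
independent of $S$, $L$, and $\eta$, such that the density $\hat\nu_n$
proportional to $\mathbf 1_{\{|x|\leqslant1/b\}}\exp(\phi_b*\log q_n)$
satisfies $\|\hat\nu_n-\nu\|_{L^1}\leqslant\varepsilon$ at most steps.
\end{itemize}
\end{theorem}

The constant $c$ in $(ii)$ does not depend on $f$. A mode of mass $t$ is thus
generated with probability of order at least $t$, whereas a bound on the loss
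alone would give $e^{-C/t}$. In dimension one, $T$ is increasing, so the
Kolmogorov distance between $q_n$ and $\nu$ equals that between $\rho_n$ and
$\pi$. In that case, Corollary~\ref{cor:weak} gives the weak convergence of
$q_n$ itself.

\subsection{Scope of the Results}

The theorems do not show that $\KL(\rho_n\,|\,\pi)\to0$, nor that
$q_n\to\nu$ without smoothing when $d\geqslant2$. They are not efficiency
guarantees either: \eqref{eq:main} gives
$\min_n\St(\rho_n)\leqslant C(\log(1+S))^{-1/5}$, and \eqref{eq:size} is
demanding. For $\beta<1$, each block moves little, although their composition
is not linearized. At $\beta=1$, the neurons themselves move by a macroscopic
amount, and our proof does not apply. Finally, we do not treat supervised
losses. For them, stationarity with respect to the last layers does not imply
optimality, because inputs with different labels may have been merged by the
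earlier layers.

\appendix
\section{Proofs}\label{app:proofs}

We use the following calculus estimates. Let $1\leqslant j\leqslant4$, and let
$A,A':\R^d\to\R^d$ satisfy $\|A\|_j,\|A'\|_j\leqslant1$. Then
\begin{align}
\|f\circ(\id+A)\|_j&\leqslant(1+C\|A\|_j)\|f\|_j,\label{eq:c1}\\
\|f\circ(\id+A)-f\circ(\id+A')\|_j&\leqslant C\|f\|_{j+1}\|A-A'\|_j,
\label{eq:c2}\\
\|f\circ(\id+A)-f-Df\,A\|_j&\leqslant C\|f\|_{j+2}\|A\|_j^2.\label{eq:c3}
\end{align}
For~\eqref{eq:c1}, expand the $i$-th derivative by the chain rule. Every term
other than $(D^if)\circ(\id+A)$ contains a derivative of $A$. The other two
bounds follow from~\eqref{eq:c1}, Taylor's formula with integral remainder,
and the Leibniz rule. Also, if $\|A\|_1\leqslant1/2$, then $\id+A$ is a
diffeomorphism, its Jacobian determinant is at least $2^{-d}$, and
$\|(\id+A)^{-1}-\id\|_1\leqslant2\|A\|_1$.

\subsection{Proof of Proposition \ref{prop:examples}}

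Let $\mathcal V$ be the closed span in $(A_3)$. The map
$(v,b)\mapsto(z\mapsto\sigma(v\cdot z+b))$ is smooth from $\R^{d+1}$ to
$C^1(\B)$, and takes values in $\mathcal V$ near the origin. Its derivatives
in $v$ at $(0,b)$ therefore belong to $\mathcal V$ for small $b$. They are the
functions $\sigma^{(|\gamma|)}(b)z^\gamma$, for all multi-indices $\gamma$. No
derivative of $\sigma$ vanishes identically on an interval, so $\mathcal V$
contains all monomials. Polynomials are dense in $C^1(\B)$. \qed

\subsection{Proof of Proposition \ref{prop:window}}

Let $\psi_k(h)=V_k^0g(N(h),w_k^0)$ and $f_k=g_1(\cdot,w_k^0)$. A \emph{dyadic
interval} is a set $I=\{i2^l+1,\dots,(i+1)2^l\}\subseteq\{1,\dots,L\}$. Put
$\tau_I=|I|/L$ and
\[
X_I=\alpha_L\sum_{k\in I}\psi_k,\qquad
\X_I=\alpha_L^2\sum_{k,k'\in I,\ k'<k}D\psi_k\,\psi_{k'} .
\]
Let $H$ be the $L^2$ Sobolev space on $\B$ of a fixed integer order larger
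than $6+d/2$. It is a Hilbert space that embeds in $C^6(\B)$.

\begin{lemma}\label{lem:event}
There is $M\geqslant1$, independent of $L$, such that the following event
$\Omega$ has probability at least $1-\delta/2$. For every dyadic interval $I$,
\begin{equation}\label{eq:rough}
\|X_I\|_6\leqslant M\tau_I^{2/5},\qquad
\|\X_I\|_6\leqslant M^2\tau_I^{4/5}.
\end{equation}
For every power of two $j\leqslant L$, if $\mathcal J$ is the set of the first
$j$ layers or of the last $j$ layers, then
\begin{equation}\label{eq:lln}
\Big\|\frac1j\sum_{k\in\mathcal J}f_k\otimes f_k-\Esp(f_1\otimes f_1)
\Big\|_{H\otimes H}\leqslant Mj^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
For martingale differences $\Delta_k$ in a Hilbert space, the inequalities of
Burkholder and Minkowski give
$\|\sum_k\Delta_k\|_{L^{20}}\leqslant C(\sum_k\|\Delta_k\|^2_{L^{20}})^{1/2}$
\citep[see][]{pinelis1994}. The functions $\chi_k=V_k^0g(\cdot,w_k^0)$ are
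i.i.d.\ and centered, and each of their derivatives is deterministically
bounded on $\B$. Apply the inequality in $H$ to $\sum_{k\in I}\chi_k$, and
then to the sum of the martingale differences
\[
z\mapsto D\chi_k(z)\otimes\sum_{k'\in I,\,k'<k}\chi_{k'}(z).
\]
The two $L^{20}$ norms are at most $C|I|^{1/2}$ and $C|I|$. We have
$\psi_k=\chi_k\circ N$ and $D\psi_k=(D\chi_k\circ N)DN$, and the derivatives
of $N$ are bounded. Since $\alpha_L^2\leqslant1/L$, it follows that
\[
\Esp\|X_I\|_6^{20}\leqslant C\tau_I^{10},\qquad
\Esp\|\X_I\|_6^{20}\leqslant C\tau_I^{20}.
\]
By Markov's inequality, \eqref{eq:rough} fails for $I$ with probability at
most $CM^{-20}\tau_I^2$. There are at most $1/\tau$ dyadic intervals of
relative length $\tau$, so $\sum_I\tau_I^2\leqslant2$. By Chebyshev's
inequality, \eqref{eq:lln} fails with probability at most $CM^{-2}j^{-1/2}$,
which is summable over powers of two. It remains to take $M$ large.
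\end{proof}

From now on we work on $\Omega$, and constants may depend on $M$.

\medskip\noindent\textit{The untrained network.}
We follow the bisection argument of \citet{davie2008}; see \citet{bayer2023}
for related rough path bounds on ResNets. Let $T_I^0$ be the composition of
the untrained layers in a dyadic interval $I$. Set
$Z_I=T_I^0-\id-X_I-\X_I$ and $a_I=M\tau_I^{2/5}$. We claim that, for a
suitable $K_0\geqslant3$,
\begin{equation}\label{eq:sew}
a_I\leqslant1/K_0\quad\Longrightarrow\quad\|Z_I\|_4\leqslant K_0a_I^3 .
\end{equation}
If $|I|=1$, then $Z_I=0$. Otherwise, let $I'$ and $I''$ be the first and
second halves of $I$, and let $b=2^{-2/5}a_I$ and $A=T^0_{I'}-\id$. We have
$X_I=X_{I'}+X_{I''}$ and $\X_I=\X_{I'}+\X_{I''}+DX_{I''}X_{I'}$. Therefore
\begin{align*}
Z_I={}&Z_{I'}+Z_{I''}\circ(\id+A)
+\big[X_{I''}\circ(\id+A)-X_{I''}-DX_{I''}A\big]\\
&+DX_{I''}(\X_{I'}+Z_{I'})+\big[\X_{I''}\circ(\id+A)-\X_{I''}\big].
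\end{align*}
By induction, $\|A\|_4\leqslant3b\leqslant1$ and
$\|\X_{I'}+Z_{I'}\|_4\leqslant2b^2$. Estimates
\eqref{eq:c1}--\eqref{eq:c3} give
\[
\|Z_I\|_4\leqslant K_0b^3+(1+Cb)K_0b^3+Cb^3\leqslant(2K_0+C_0)b^3,
\]
where $C_0$ does not depend on $K_0$, because $K_0b\leqslant1$. Choosing $K_0$
such that $2K_0+C_0\leqslant2^{6/5}K_0$ proves~\eqref{eq:sew}. In particular,
$\|T_I^0-\id\|_4\leqslant3a_I$ for these intervals.

Any interval of layers is a disjoint union of dyadic intervals, with at most
two of each length. If its relative length is $\tau$, then the corresponding
$a_I$ sum to at most $C\tau^{2/5}$. By~\eqref{eq:c1},
$\|(\id+f)\circ(\id+A)-\id\|_4\leqslant\|A\|_4+C\|f\|_4$ as long as
$\|A\|_4\leqslant1$. Composing the pieces in order, we obtain, for
$\tau=(j-i)/L$ small enough,
\begin{equation}\label{eq:untrained}
\|T^0_{ij}-\id\|_4\leqslant C\tau^{2/5}.
\end{equation}

\medskip\noindent\textit{The trained network.}
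Since $|\theta_k-\theta_k^0|\leqslant1$, all weights lie in a fixed bounded
set. Hence
$\|T_k-T_k^0\|_3\leqslant C\alpha_L|\theta_k-\theta_k^0|=C|u_k|/L$.
Telescoping gives
\[
T_{ij}-T_{ij}^0=\sum_{i<k\leqslant j}
\big(T^0_{kj}\circ T_k-T_{kj}^0\circ T_k^0\big)\circ T_{i,k-1}.
\]
For $a$ small enough, \eqref{eq:c2} and~\eqref{eq:untrained} bound the
$\|\cdot\|_3$ norm of the $k$-th parenthesis by $C|u_k|/L$. We argue by
induction on $j$, so that $\|T_{i,k-1}-\id\|_3\leqslant1/2$ for all
$k\leqslant j$. Then~\eqref{eq:c1} gives $\|T_{ij}-\id\|_3\leqslant Ca$, with
$C$ independent of $j$. This is at most $1/2$ if $a\leqslant c$, which closes
the induction. \qed

\subsection{Proof of Proposition \ref{prop:upper}}

Give layer $k$ the mass $(1+|u_k|)/L$. The total mass is at most $1+R$, and
each layer has mass at most $1/L+R/\sqrt L$. Fix $c'>0$ such that
$(c')^{2/5}+c'$ is smaller than the constant $c$ of
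Proposition~\ref{prop:window}. For $L\geqslant CR^2$, each layer has mass at
most $c'/2$. A greedy grouping then cuts any interval of layers into at most
$CR$ runs of mass at most $c'$. Each run is within $1/2$ of the identity for
$\|\cdot\|_3$. Composing a map $F$ with one more run multiplies
$\max_{1\leqslant l\leqslant3}\sup\|D^lF\|^{1/l}$ by at most a constant.
Consequently, all the $T_{ij}$ are diffeomorphisms, and
\begin{equation}\label{eq:global}
\|T_{ij}-\id\|_3\leqslant e^{CR},\qquad\det DT_{ij}\geqslant e^{-CR}.
\end{equation}

Write $\psi(h,\theta_k)=V_kg(N(h),w_k)$. By the chain rule,
\begin{equation}\label{eq:dT}
\frac{\partial T}{\partial u_k}(x)=\frac1L\,DT_{kL}(h_k)\,
\partial_\theta\psi(h_{k-1},\theta_k).
\end{equation}
The same formula holds for every partial composition $T_{ij}$ that contains
layer $k$. Differentiating once more and using~\eqref{eq:global}, we get
\[
\Big\|\frac{\partial T}{\partial u_k}\Big\|_1\leqslant\frac{e^{CR}}L,\qquad
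\Big\|\frac{\partial^2T}{\partial u_k\partial u_l}\Big\|_1\leqslant
\frac{e^{CR}}{L^2}\Big(1+\frac{\mathbf 1_{k=l}}{\alpha_L}\Big).
\]
Indeed, for $l\leqslant k$, the map $T_{kL}$ does not depend on $u_l$, so only
its first three spatial derivatives occur. The factor $1/\alpha_L$ comes from
differentiating $\partial_\theta\psi$ in $\theta_k$.

The functions $U$, $\nabla U$, and $\nabla^2U$ have polynomial growth, and
$(DT)^{-1}$ is bounded by $e^{CR}$. Hence, with
$P(x)=e^{CR}(1+|x|)^C$, we have
$|\ell(u,x)|+\|\nabla\ell(u,x)\|_\infty\leqslant P(x)$ and, for every
direction $v$,
\[
|D_u^2\ell(u,x)[v,v]|\leqslant P(x)\Big(\Big(\frac1L\sum_k|v_k|\Big)^2
+\frac{\|v\|^2}{L\alpha_L}\Big)\leqslant2P(x)\|v\|^2 .
\]
Since $\nu$ has all moments, we may differentiate under the integral and
integrate these bounds. Finally, $\Loss\geqslant0$ because it is a
Kullback--Leibler divergence. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

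Constants may depend on $E$ in this proof. The entropy inequality and $(A_4)$
give
\begin{equation}\label{eq:entropy}
\int|\nabla U|\,d\rho\leqslant\frac1\lambda\Big(\KL(\rho\,|\,\pi)
+\log\int e^{\lambda|\nabla U|}d\pi\Big)\leqslant C.
\end{equation}
Thus $\Lambda_\rho$ has norm at most $C$ on $C^1(\B)$, hence on $H$, and
$\St:=\St(\rho)\leqslant C$.

Let $r=\|u\|$ and $\tau_*=\kappa\St^3/(1+r^2)$, where $\kappa\in(0,1)$ is a
small constant to be chosen. In particular, $\tau_*\leqslant1$. The assumption
on $L$ ensures that $\tau_*L\geqslant1$. Let $j$ be the largest power of two
not exceeding $\tau_*L$, let $\tau=j/L\in[\tau_*/2,\tau_*]$, and let
$\mathcal J$ be the set of the last $j$ layers. Then
\[
a:=\tau^{2/5}+r\sqrt\tau\leqslant C\kappa^{2/5}\St .
\]
For $\kappa$ small enough, Proposition~\ref{prop:window} shows that $T_{kL}$
and $T_{k-1,L}$ are within $Ca\leqslant1/2$ of the identity for
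$\|\cdot\|_3$, for every $k\in\mathcal J$.

Let $\gamma_k\in\R^d$ be the part of $(\nabla\Loss)_k$ that corresponds to the
first column of $V_k$, and let $e\in\R^d$ be a unit vector. By~\eqref{eq:dT},
the derivative of $T$ when this part of $u_k$ moves in the direction $e$ is
$L^{-1}\zeta\circ T$, where
\[
\zeta(y)=g_1\big(N(T_{k-1,L}^{-1}(y)),w_k\big)\;
DT_{kL}\big(T_{kL}^{-1}(y)\big)e .
\]
The corresponding derivatives of $U\circ T$ and $\log\det DT$ are
$L^{-1}(\nabla U\cdot\zeta)\circ T$ and $L^{-1}(\dv\zeta)\circ T$. Therefore
\begin{equation}\label{eq:gamma}
e\cdot\gamma_k=\int(\nabla U\cdot\zeta-\dv\zeta)\,d\rho .
\end{equation}
The bounds on $T_{kL}$, $T_{k-1,L}$, and their inverses give
\begin{equation}\label{eq:zeta}
\|\zeta-(f_k\circ N)e\|_1\leqslant C\Big(a+\frac{|u_k|}{L\alpha_L}\Big).
\end{equation}
Combining \eqref{eq:entropy}--\eqref{eq:zeta}, we obtain
\[
|\gamma_k-\Lambda_\rho f_k|\leqslant C\Big(a+\frac{|u_k|}{L\alpha_L}\Big),
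\qquad k\in\mathcal J.
\]
We now take root mean squares over $\mathcal J$. That of $|\gamma_k|$ is at
most $\|\nabla\Loss\|/\sqrt\tau$, and that of $|u_k|$ is at most
$r/\sqrt\tau$. By~\eqref{eq:lln}, the mean of $|\Lambda_\rho f_k|^2$ is at
least $\St^2-Cj^{-1/4}$. This last bound holds simultaneously for all
functionals of bounded norm, so the dependence of $\rho$ on the $f_k$ is
harmless. By the triangle inequality,
\[
\frac{\|\nabla\Loss\|}{\sqrt\tau}\geqslant\St
-C\Big(\kappa^{2/5}\St+(\tau L)^{-1/8}+\frac{r}{L^{1-\beta}\sqrt\tau}\Big).
\]
Fix $\kappa$ so that the first error term is at most $\St/4$. Since
$\tau\geqslant\kappa\varepsilon^3/(4R^2)$, the other two add up to at most
$\varepsilon/4$ when $L\geqslant(CR/\varepsilon)^C$. Thus
$\|\nabla\Loss\|^2\geqslant\tau\St^2/4\geqslant\kappa\St^5/(8(1+r^2))$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Condition on an initialization in $\Omega$. By Proposition~\ref{prop:upper}
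with $R=1$, there is a constant $E\geqslant1$ such that
$\Loss(0)\leqslant E-1$. Let $n_*=\lceil S/\eta\rceil$, so that
$\eta n_*\leqslant2S$. Let $R=2+\sqrt{2ES}$, and let $K=e^{CR}$ be as in
Proposition~\ref{prop:upper}. Write
\[
G_n=\nabla\ell(u^n,x_n),\qquad\bar G_n=\nabla\Loss(u^n),\qquad
\xi_n=G_n-\bar G_n .
\]
Let $n_0$ be the minimum of $n_*$ and of the first $n$ such that
$\|u^n\|>R-1$ or $\|u^n\|_\infty>L\alpha_L-1$. Before this stopping time, the
$\xi_n$ are martingale differences, and the conditional second moment of
$\|G_n\|_\infty$ is at most $K$. Consider the four inequalities
\begin{gather*}
\eta^2\sum_{i<n_0}\|G_i\|_\infty^2\leqslant\frac1K,\qquad
\max_{n\leqslant n_0}\Big|\eta\sum_{i<n}\langle\bar G_i,\xi_i\rangle\Big|
\leqslant\frac12,\\
\max_{n\leqslant n_0}\Big\|\eta\sum_{i<n}\xi_i\Big\|\leqslant1,\qquad
\eta\sum_{i<n_0}\|G_i\|_\infty\leqslant L\alpha_L-1 .
\end{gather*}
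By the inequalities of Markov and Doob, the probability that one of them fails
is at most
\[
2K^2S\eta+8K^2S\eta+2KS\eta+\frac{2S\sqrt K}{L^{1-\beta}-1}.
\]
This is at most $\delta/2$ if the constant in~\eqref{eq:size} is large enough.
Assume that all four hold.

By the first inequality, every step before $n_0$ has size at most one in both
norms. The segment between $u^i$ and $u^{i+1}$ therefore lies in
$\mathcal U_R$, and
\[
\Loss(u^{i+1})\leqslant\Loss(u^i)-\eta\|\bar G_i\|^2
-\eta\langle\bar G_i,\xi_i\rangle+\frac{K\eta^2}2\|G_i\|^2 .
\]
Summing and using the first two inequalities gives, for $n\leqslant n_0$,
\begin{equation}\label{eq:energy}
\Loss(u^n)+\eta\sum_{i<n}\|\bar G_i\|^2\leqslant E .
\end{equation}
Since $\Loss\geqslant0$, the Cauchy--Schwarz inequality and the last two
inequalities yield
\begin{equation}\label{eq:radius}
\|u^n\|\leqslant1+\sqrt{En\eta}\leqslant R-1,\qquad
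\|u^n\|_\infty\leqslant L\alpha_L-1 .
\end{equation}
These bounds hold at $n=n_0$, so $n_0=n_*$. This proves all the claims
except~\eqref{eq:main}.

Apply Proposition~\ref{prop:lower} with $\varepsilon=S^{-1/5}$. Its condition
on $L$ follows from~\eqref{eq:size}. The steps with
$\St(\rho_n)<\varepsilon$ contribute at most $\eta n_*/S\leqslant2$ to the sum
in~\eqref{eq:main}. At the other steps, by~\eqref{eq:radius},
\[
\omega_n\St(\rho_n)^5\leqslant C\eta\,\frac{1+\|u^n\|^2}{1+n\eta}\,
\|\bar G_n\|^2\leqslant C(3+2E)\,\eta\|\bar G_n\|^2 .
\]
The sum of these terms is bounded by~\eqref{eq:energy}. \qed

\subsection{Proof of Corollary \ref{cor:weak}}

Let $\mathcal F$ consist of $f$ and of the unit ball of bounded Lipschitz
functions. This set is uniformly bounded, and it is relatively compact in
$L^1(\pi)$ by the Arzel\`a--Ascoli theorem. By
Lemma~\ref{lem:stein}$(ii)$, there is $\kappa>0$ such that
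$\St(\rho_n)>\kappa$ at every step considered in $(i)$. By~\eqref{eq:main},
these steps have logarithmic length at most $C/\kappa^5$.

In $(ii)$, condition~\eqref{eq:size} eventually holds for any fixed $\delta$.
The probability of an error larger than $\varepsilon$ is then at most
$\delta+C/(\kappa^5\log(1+S))$. Let $S\to\infty$, and then $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:tv}}

Let $C_1$ be the constant of Theorem~\ref{thm:main}. We will use the event of
that theorem with $S=s_J$. This is not circular, since $C_1$ does not depend
on $S$.

\medskip\noindent\textit{Properties of the averages.}
Both $\KL(\cdot\,|\,\pi)$ and $\St^5$ are convex. For $\eta\leqslant1$, the
steps with $s\leqslant n\eta<s'$ have logarithmic length at least
$\log((1+s')/(2+s))$. Hence, for $s+1<s'\leqslant S$,
\begin{equation}\label{eq:avg}
\KL(\bar\rho_{s,s'}\,|\,\pi)\leqslant C_1,\qquad
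\St(\bar\rho_{s,s'})^5\leqslant\frac{C_1}{\log((1+s')/(2+s))}.
\end{equation}
By Proposition~\ref{prop:upper}, the networks visited before time $s$ are
diffeomorphisms with $\|T-\id\|_3\leqslant K_s$ and $\det DT\geqslant1/K_s$,
where $K_s$ does not depend on $S$, $L$, or $\eta$. The images of $\nu$ under
all such maps form a relatively compact subset of $L^1$. Indeed, along a
subsequence of any sequence of such maps, the inverses converge locally in
$C^1$. The images of a continuous, compactly supported function then converge
in $L^1$, by the change of variables formula. This extends to $\nu$, because
taking images is an isometry of $L^1$. Let $\mathcal K_s$ be the closed convex
hull of these images. It is a deterministic compact set, and it contains all
averages of output densities before time $s$.

\medskip\noindent\textit{Choice of the times.}
Let $\varepsilon'=\varepsilon^2/16$, $A=\exp((C_1+1)/\varepsilon')$, and
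$J=\lceil A^2/\varepsilon'\rceil$. Set $s_1=2$, and suppose that $s_{j-1}$ has
been chosen. The set
\[
\mathcal F_j=\{\min(\rho/\pi,A):\rho\in\mathcal K_{s_{j-1}}\}
\]
is uniformly bounded and compact in $L^1(\pi)$. By
Lemma~\ref{lem:stein}$(ii)$ and~\eqref{eq:avg}, we can choose a deterministic
$s_j$ so large that
\begin{equation}\label{eq:orth}
\sup_{f\in\mathcal F_j}\Big|\int f\,d\bar\rho_{s_{j-1},s_j}
-\int f\,d\pi\Big|\leqslant\varepsilon' .
\end{equation}

\medskip\noindent\textit{Conclusion.}
Write $\bar\rho_{s_{j-1},s_j}/\pi=y_j+z_j$, where $y_j$ is the minimum of the
left-hand side and $A$. Then $z_j\geqslant0$, and
$\int z_j\,d\pi\leqslant\varepsilon'$ by~\eqref{eq:ui}. For $i<j$, we have
$y_i\in\mathcal F_j$. Using~\eqref{eq:orth} and $1-y_i\leqslant1$, we get
\[
\int(y_i-1)(y_j-1)\,d\pi=\int y_i(y_j+z_j-1)\,d\pi+\int(1-y_i)z_j\,d\pi
\leqslant2\varepsilon'.
\]
Since $|y_j-1|\leqslant A$, it follows that
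\[
\Big\|\frac1J\sum_{j=1}^Jy_j-1\Big\|_{L^2(\pi)}^2\leqslant
\frac{A^2}J+2\varepsilon'\leqslant3\varepsilon'.
\]
The $L^1$ distance in the statement is thus at most
$\sqrt{3\varepsilon'}+\varepsilon'\leqslant\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:ml}}

\textit{The gradient of the first layers.}
Let $u\in\mathcal U_R$ with $\Loss(u)\leqslant E$, and set $Y=\log(\nu/q)$ and
$U_0=-\log\nu$. The negative part of $Y$ is at most $q/\nu$, so
\begin{equation}\label{eq:Y}
\int|Y|\,d\nu\leqslant E+2 .
\end{equation}
Define
\[
\Lambda'\varphi=\int\big((\varphi\circ N)\nabla U_0
-\nabla(\varphi\circ N)\big)\,Y\,d\nu,\qquad
(\St')^2=\Esp_w|\Lambda'g_1(\cdot,w)|^2 .
\]
By $(A_5)$ and~\eqref{eq:Y}, the norm of $\Lambda'$ on $C^1(\B)$ is at most
$C$.

With $\gamma_k$ and $e$ as in the proof of Proposition~\ref{prop:lower}, the
derivative~\eqref{eq:dT} can also be written $L^{-1}DT\,\zeta$, where now
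\[
\zeta(x)=g_1\big(N(T_{0,k-1}(x)),w_k\big)\,DT_{0k}(x)^{-1}e .
\]
Since $\ell=-\log q$, the corresponding derivative of $\ell$ is
$-L^{-1}(\zeta\cdot\nabla\log q+\dv\zeta)$. Using $\int\dv(\nu\zeta)\,dx=0$
and integrating by parts, we obtain
\begin{equation}\label{eq:gamma2}
e\cdot\gamma_k=\int\zeta\cdot\nabla Y\,d\nu
=\int(\nabla U_0\cdot\zeta-\dv\zeta)\,Y\,d\nu .
\end{equation}
There are no boundary terms, because $Y$ and $\nabla Y$ have polynomial
growth, $\|\zeta\|_1<\infty$, and $\nu$ has all moments.

Repeat the proof of Proposition~\ref{prop:lower}, taking for $\mathcal J$ the
first $j$ layers. Proposition~\ref{prop:window} applies to $T_{0k}$ and
$T_{0,k-1}$, so~\eqref{eq:zeta} holds for the new field $\zeta$. Formulas
\eqref{eq:Y} and~\eqref{eq:gamma2} replace \eqref{eq:entropy}
and~\eqref{eq:gamma}, and the rest is unchanged. Thus
Proposition~\ref{prop:lower} holds with $\St'$ in place of $\St$. The last
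paragraph of the proof of Theorem~\ref{thm:main} then gives, on the same
event,
\begin{equation}\label{eq:main2}
\sum_{n\eta<S}\omega_n(\St'_n)^5\leqslant C .
\end{equation}

\medskip\noindent\textit{Statement $(i)$.}
A function $f\in C_c^1(\R^d)$ of integral zero is the divergence of a $C^1_c$
vector field. For $d=1$, take its primitive. For $d>1$, let
$\bar f(x')=\int f(x',t)\,dt$, and let $\chi$ be a smooth bump of integral
one. Integrate $f-\bar f(x')\chi(x_d)$ in $x_d$, and treat $\bar f$ by
induction.

We may therefore write $f=\dv(\nu\zeta)$ with $\zeta\in C^1_c$. Each
coordinate of $\zeta$ has the form $\varphi_i\circ N$ with
$\varphi_i\in C^1(\B)$, and $\int fY\,dx=-\sum_i(\Lambda'\varphi_i)_i$. By
Lemma~\ref{lem:stein}$(i)$, this is at most $\varepsilon$ in absolute value
whenever $\St'\leqslant\kappa$, for some $\kappa>0$ that depends on $f$ and
$\varepsilon$. By~\eqref{eq:main2}, the remaining steps have logarithmic
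length at most $C/\kappa^5$.

\medskip\noindent\textit{Statement $(ii)$.}
We may assume that $\int f\,d\nu=1$. Choose $\chi\in C_c^\infty$ with
$0\leqslant\chi\leqslant2$ and $\int\chi\,d\nu=1$. Apply $(i)$ to
$(f-\chi)\nu$, with $\varepsilon=1$. By~\eqref{eq:Y}, at most steps,
$\int fY\,d\nu\leqslant1+2(E+2)$. Jensen's inequality then gives
\[
\int f\,dq=\int e^{-Y}f\,d\nu\geqslant e^{-2E-5}.
\]

\medskip\noindent\textit{Statement $(iii)$.}
Fix $b\in(0,1)$. The functions $\phi_b(x-\cdot)-\phi_b(-\,\cdot)$, for
$|x|\leqslant1/b$, have integral zero and are supported in a common ball. They
form a compact set for the uniform norm. By~\eqref{eq:Y} and the positivity of
$\nu$, the Lebesgue integral of $|Y|$ over that ball is bounded. Applying
$(i)$ to a finite net shows that, at most steps,
\[
\sup_{|x|\leqslant1/b}|\phi_b*Y(x)-\phi_b*Y(0)|\leqslant b .
\]
Since $\log\nu$ is Lipschitz, $\phi_b*\log q$ is then within $Cb$ of
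$\log\nu$ plus a constant on $\{|x|\leqslant1/b\}$. After normalization, the
$L^1$ distance to $\nu$ is at most $e^{2Cb}-1+2\nu(|x|>1/b)$. This is smaller
than $\varepsilon$ for $b$ small enough. \qed

\section{The Stein Discrepancy of a Random Neuron}

The following lemma is in the spirit of the results of \citet{gorham2017}. The
entropy bound supplies the compactness.

\begin{lemma}\label{lem:stein}
Let $E,\varepsilon>0$.
\begin{itemize}
\item[$(i)$] For every $\varphi\in C^1(\B)$, there is $\kappa>0$ such that
$|\Lambda\varphi|\leqslant\varepsilon$ for every linear map
$\Lambda:C^1(\B)\to\R^d$ of norm at most $E$ with
$\Esp_w|\Lambda g_1(\cdot,w)|^2\leqslant\kappa^2$.
\item[$(ii)$] Let $\mathcal F$ be a uniformly bounded set of functions that is
relatively compact in $L^1(\pi)$. There is $\kappa>0$ such that
$\KL(\rho\,|\,\pi)\leqslant E$ and $\St(\rho)\leqslant\kappa$ imply
$\sup_{f\in\mathcal F}|\int f\,d\rho-\int f\,d\pi|\leqslant\varepsilon$.
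\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ By $(A_3)$ and the bound on the norm, it suffices to treat
$\varphi=g_1(\cdot,w_*)$, with $w_*$ in the support of the law of $w$. With
some probability $t>0$, the function $g_1(\cdot,w)$ is within
$\varepsilon/(2E)$ of $\varphi$ in $C^1(\B)$. If
$|\Lambda\varphi|>\varepsilon$, then
$\Esp_w|\Lambda g_1(\cdot,w)|^2>t\varepsilon^2/4$. Take
$\kappa=\sqrt t\,\varepsilon/2$.

$(ii)$ Consider a sequence with $\KL(\rho_i\,|\,\pi)\leqslant E$ and
$\St(\rho_i)\to0$. It suffices to show that the supremum tends to zero. Since
$t\log t\geqslant-1$, we have, for $A>1$,
\begin{equation}\label{eq:ui}
\rho_i(\rho_i/\pi>A)\leqslant\frac{E+1}{\log A}.
\end{equation}
By the Dunford--Pettis theorem, the densities $\rho_i/\pi$ are weakly
relatively compact in $L^1(\pi)$. Let $\rho/\pi$ be the limit of a
subsequence. By~\eqref{eq:entropy} and $(i)$,
$\Lambda_{\rho_i}\varphi\to0$ for every $\varphi\in C^1(\B)$. By $(A_1)$,
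every $\phi\in C_c^1(\R^d)$ equals $\varphi\circ N$, where $\varphi$ is
$\phi\circ N^{-1}$ extended by zero. Hence
\[
\int(\phi\nabla U-\nabla\phi)\,d\rho=0,\qquad\phi\in C_c^1(\R^d).
\]
Taking $\phi=e^U\chi$ gives $\int\nabla\chi\,e^Ud\rho=0$ for all
$\chi\in C_c^\infty$. Thus $e^U\rho$ is constant, and $\rho=\pi$. It follows
that $\int f\,d\rho_i\to\int f\,d\pi$ for every bounded measurable $f$.
Finally, by~\eqref{eq:ui}, for $f,f'\in\mathcal F$,
\[
\int|f-f'|\,d\rho_i\leqslant A\|f-f'\|_{L^1(\pi)}
+\frac{(E+1)\sup|f-f'|}{\log A}.
\]
Choosing first $A$ large and then a finite net of $\mathcal F$ in $L^1(\pi)$
shows that the convergence is uniform over $\mathcal F$.
\end{proof}

\end{document}
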